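# When Does Wasserstein Robustness Help? Minimax Prediction Rates for Nonparametric Inverse Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse multiobjective optimization (IMOP) fits a multiobjective program to decisions whose preference weights are hidden. Dong and Zeng proposed a Wasserstein distributionally robust version (WRO-IMOP) and observed that it predicts better on small samples. We determine when this advantage exists in the nonparametric setting, where the fitted objectives are arbitrary strongly convex functions. The $N$ observations lie in the unit ball of $\mathbb R^n$, with $n$ fixed, and are within bounded noise of the Pareto set of $p\le n+1$ strongly convex Lipschitz objectives. Performance is the worst-case excess surrogate risk with $K$ weights, where $3\le K\le N$.

We find the minimax rate and show that WRO-IMOP with radius $1/N$ attains it. The bounds match up to constants, except for a factor $\log K$ when $n=p=2$. For $p\ge3$, IMOP is already rate optimal. For $p=2$, $n\ge3$, noise at most $1/K$ and $N\le K^3$, robustness improves on IMOP by a factor of order $\min\{(K^3/N)^{2/(n+2)},K^{2/n}\}$. If moreover there is no noise and $K^2\le N=o(K^3)$, deterministic radii of any other order are suboptimal, and Wasserstein balls of order two or higher gain nothing in rate.

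## 1 Introduction

People who share the same criteria can still decide differently because they weigh those criteria differently. Inverse multiobjective optimization [2] models their decisions $y_1,\dots,y_N$ as noisy Pareto optimal solutions of one unknown program,

$$\min_{x\in X}\ \{f_1(x),\dots,f_p(x)\}.$$

The learner fixes $K$ weight vectors and seeks objectives whose $K$ weighted optima lie close to the observations.

A small sample can misrepresent the population. Dong and Zeng [1] therefore replaced the empirical risk by its worst case over a 1-Wasserstein ball. Their experiments show a lower prediction error, most visibly for small $N$. Their theory bounds the excess *robust* risk by $O(N^{-1/2})$ for every radius. That bound neither separates the robust estimator from the non-robust one nor indicates a radius. So the question behind the method remains: *does robustness improve prediction on the true population, by how much, and at what radius?*

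We answer it for a learner who assumes no parametric form for the objectives. With two objectives, the Pareto set is a curve. A group of decision makers of probability about $1/N$ can occupy a distant part of this curve and be absent from the sample. IMOP ignores this possibility, and the resulting error can dominate all others. An optimal estimator gives up some fit in order to cover regions with no observations. We show that a 1-Wasserstein ball of radius $1/N$ makes this trade at the optimal rate, up to a logarithm in the plane. With three or more objectives, ordinary estimation error dominates and the rate cannot be improved.

### 1.1 Related Work

The estimator we study is that of [1], which builds on [3] and whose risk bound uses [4]. The link between IMOP and $K$-means is due to [2]. Malik, Kargin and Hassibi [5] give a dual formulation and a locally convergent algorithm for 2-Wasserstein robust $K$-means.

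Standard guarantees choose a radius that captures the true distribution [6], or a radius of order $N^{-1/2}$ [7, 8]. Lam [9] shows that, in smooth problems of fixed dimension, robustification cannot asymptotically improve on empirical optimization. Gains are known in other settings, such as sparse regression [8] and variance regularization [10].

In our setting the surrogate risk is a $K$-means risk. Its minimax theory over *all* distributions on a ball was developed by Bartlett, Linder and Lugosi [11], advanced in [12], and recently completed in [13], which also notes the value of a few extra centers on the line. That class is our case $\sigma=1$. We claim no novelty for the minimax rate there or for $n=1$. Upper bounds for $K$-means on manifolds appear in [14]. What is new here is the rate for an unknown lower-dimensional Pareto set, which contains an additional term, and the optimality of the unmodified robust estimator.

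Our proofs borrow several ideas. Partial transport was shown to converge faster than full transport by del Barrio and Matrán [15]. Multiscale couplings are standard, see [16]. The adaptive partition follows Birman and Solomyak [17], and Section 4.1 adapts the construction of [11].

### 1.2 Contributions

Under Assumptions 1 and 2 below, we prove the following.

- We determine the minimax excess risk as a function of $N$, $K$ and the noise level, and show that WRO-IMOP with radius $1/N$ attains it. A factor $\log K$ remains only when $n=p=2$ (Theorem 1).
- We determine the worst-case rate of IMOP under every tie-breaking rule. It is optimal for $p\ge3$ and can be polynomially suboptimal for $p=2$ (Theorem 1).
- For $p=2$, $n\ge 3$, no noise and $K^2\le N=o(K^3)$, we show that the order $1/N$ is necessary for a deterministic radius. In the same range, balls of order $q\ge2$ do not improve on the rate of IMOP (Theorem 3).

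## 2 Problem setting

We write $|\cdot|$ for the Euclidean norm, $\#C$ for cardinality, and $Qf=\int f\,dQ$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$ and on the Lipschitz constant $G$ below.

### 2.1 Multiobjective decision making problem

The feasible region and the observation space both equal the closed unit ball $\mathcal Y\subset\mathbb R^n$. Let $\mathscr W_p$ be the simplex of weights. For strongly convex objectives, $S(w)=\arg\min_{x\in\mathcal Y}w^T\mathbf f(x)$ is a single point, and the Pareto set is $X_P=S(\mathscr W_p)$. Put $d=p-1$.

**Assumption 1.** We have $1\le d\le n$. The true objectives are 1-strongly convex and $G$-Lipschitz on $\mathcal Y$, for a fixed $G\ge3$. For some $\sigma\in[0,1]$, the observations are i.i.d. from a distribution $P$ supported on

$$M=\{y\in\mathcal Y:\operatorname{dist}(y,X_P)\le\sigma\}.$$

Let $\mathcal D(p,\sigma)$ be the set of all such $P$, over all such programs. The distribution of the weights is arbitrary, and the noise may depend on them.

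### 2.2 Inverse multiobjective optimization

Fix distinct weights $w_1,\dots,w_K$. The surrogate loss of a hypothesis $\theta$ is $l_K(y,\theta)=\min_k|y-S(w_k,\theta)|^2$, as in [1].

**Assumption 2.** The hypotheses are all $p$-tuples of strongly convex functions, with no common bound on their conditioning. Also, $N\ge K\ge3$.

**Proposition 1.** *Every nonempty $C\subset\mathcal Y$ with $\#C\le K$ equals $\{S(w_k,\theta):k\le K\}$ for some hypothesis $\theta$.*

The proof is in the Appendix. We therefore identify a hypothesis with its set $C$, whose points we call *centers*. Write

$$g_C(y)=\operatorname{dist}(y,C),\qquad l_C=g_C^2,\qquad D_k(Q)=\min_{\#C\le k}Ql_C .$$

With $P_N$ the empirical distribution, the non-robust estimator solves

$$\min_{\#C\le K}P_Nl_C. \tag{IMOP}$$

The *worst-case excess risk* of an estimator $\widehat C$ is

$$\mathcal R(\widehat C)=\sup_{P\in\mathcal D(p,\sigma)}\mathbb E\big[Pl_{\widehat C}-D_K(P)\big].$$

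Training and test distributions are the same. Ties between minimizers may be broken by any measurable rule.

### 2.3 Wasserstein ambiguity set

Let $\mathbb B_\epsilon(P_N)$ be the set of distributions on $\mathcal Y$ within 1-Wasserstein distance $\epsilon$ of $P_N$. The estimator of [1] solves

$$\min_{\#C\le K}V_\epsilon(C),\qquad V_\epsilon(C)=\sup_{Q\in\mathbb B_\epsilon(P_N)}Ql_C. \tag{WRO-IMOP}$$

Denote a solution by $\widehat C_\epsilon$. Thus $\widehat C_0$ solves IMOP.

## 3 Optimality of Wasserstein distributionally robust IMOP

We first state the rates. We then describe what a small Wasserstein ball contains, bound the cost of hedging, and combine the two into the upper bounds.

### 3.1 Minimax rates

With the convention $\sigma^0=1$, define

$$r(t)=\max\Big\{t^{-1/d},\ (\sigma^{n-d}/t)^{1/n}\Big\},\qquad r=r(K),\qquad \mu=\frac{r^2}{K}.$$

Up to constants, $K$ points cover $M$ within distance $r$, and $\mu$ bounds the value of one center. Set

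$$\alpha=r^2\sqrt{\frac KN},\qquad h=\min\Big\{1,\ (N\mu)^{\frac2{n+2}}+K^{-\frac2n}\Big\},\qquad \Delta=\alpha+\frac hN .$$

We will often use $rK\ge1$ and $\alpha=rK\sqrt{\mu/N}$.

**Theorem 1 (Minimax rates).** *Suppose Assumptions 1 and 2 hold. Let $\Lambda=\log K$ if $n=p=2$, and $\Lambda=1$ otherwise.*

*(a) Every estimator satisfies $\mathcal R(\widehat C)\gtrsim\Delta$.*

*(b) WRO-IMOP with radius $1/N$ satisfies $\mathcal R(\widehat C_{1/N})\lesssim\Lambda\Delta$.*

*(c) IMOP satisfies $\mathcal R(\widehat C_0)\asymp\alpha+1/N$.*

The upper bounds are proved in Section 3.4 and the lower bounds in Section 4.

**Remark 1 (When robustness helps).**

- If $p\ge3$, then $r^2\ge1/K$, so $\alpha\ge1/N$ and IMOP is rate optimal.
- If $p=2$ and $n\neq2$, the ratio $\mathcal R(\widehat C_0)/\mathcal R(\widehat C_{1/N})$ has order $(1+N\alpha)/(h+N\alpha)$. It tends to infinity exactly when $NKr^4\to0$. The advantage is thus a small-sample effect.
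- If $p=2$, $n\ge3$, $\sigma\le1/K$ and $N\le K^3$, this ratio has order $\min\{(K^3/N)^{2/(n+2)},K^{2/n}\}$. For example, with $n=3$ and $N=K$, IMOP has rate $N^{-1}$ and WRO-IMOP has rate $N^{-5/3}$.
- The radius $1/N$ requires no knowledge of $\sigma$, $G$ or the true Pareto set.

### 3.2 What a small Wasserstein ball contains

Fix $P\in\mathcal D(p,\sigma)$ and its set $M$. The following lemma is proved in the Appendix.

**Lemma 1 (Nested cells).** *There are nested Borel partitions of $M$, indexed by levels $j\ge0$, with the following properties.*

*(a) Level $j$ has $m_j$ cells, some possibly empty, and $m_0=1$. Each has diameter at most $s_j=s_02^{-j}$, where $s_0=\sqrt n(2nG+2)$.*

*(b) Every cell of level $j$ has $m_{j+1}/m_j$ children. This number is $2^d$ or $2^n$ and is nondecreasing in $j$.*

*(c) We have $m_j\asymp\max\{s_j^{-d},\sigma^{n-d}s_j^{-n}\}$, and hence $s_j\asymp r(m_j)$.*

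For a cell $B$ of level $j$, write $s_B=s_j$ and $m_B=m_j$. By (b), $s_jm_j$ is nondecreasing. Also $\sum_B1/m_B\le1$ over any family in which no cell descends from another.

Let $J$ be the largest level with $m_J\le K$. Then $m_J\asymp K$, $s_J\asymp r$, and

$$s_jm_j\lesssim rK,\qquad m_j\le2^{j-J}K\qquad(j\le J). \tag{1}$$

**Lemma 2 (Partial transport).** *Let $\eta\in(0,1)$ and let $L$ be a level. There is a sample-dependent measure $\pi$ on $M\times M$, with first marginal $(1-\eta)P$ and second marginal at most $P_N$, such that the following holds. If $U_j$ is the $\pi$-mass of pairs in different cells of level $j$, then*

$$U=\sum_{j\le L}\frac{U_j}{m_j}\quad\text{satisfies}\quad\mathbb EU\le\frac{12}{\eta N}.$$

*Proof.* In each cell of level $L$, match as much of $(1-\eta)P$ to $P_N$ as possible. Move up the levels, each time matching as much of the remaining mass as possible within each cell. After $B$ is processed, the unmatched mass of $(1-\eta)P$ in $B$ is

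$$u(B)=\big((1-\eta)P(B)-P_N(B)\big)_+.$$

This vanishes at the root, and $U_j$ is at most the sum of $u(B)$ over level $j$.

Chernoff's bound gives $\Pr\{P(B)-P_N(B)\ge t\}\le e^{-Nt^2/(2P(B))}$. Put $\kappa=N\eta^2/2$. Integrating over $t\ge\eta P(B)$ yields

$$\mathbb Eu(B)\le2\sqrt{P(B)/N}\;e^{-\kappa P(B)}.$$

Fix $t>0$, and let $B_0$, of level $i$, be maximal among cells of mass at most $t$. By Cauchy–Schwarz, its descendants of level $j$ satisfy

$$\sum_B\frac{\sqrt{P(B)}}{m_j}\le\sqrt{\frac t{m_im_j}}\le\frac{2^{-(j-i)/2}\sqrt t}{m_i}.$$

Summing over $j\ge i$ and over $B_0$ gives $\sum_{B:P(B)\le t}\sqrt{P(B)}/m_B\le4\sqrt t$. Since $e^{-\kappa P(B)}=\int_{P(B)}^\infty\kappa e^{-\kappa t}dt$,

$$\mathbb EU\le\frac8{\sqrt N}\int_0^\infty\sqrt t\,\kappa e^{-\kappa t}\,dt\le\frac8{\sqrt{N\kappa}}\le\frac{12}{\eta N}.\qquad\square$$

The next consequence holds for every hypothesis class, including the parametric classes of [1].

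**Corollary 1.** *Under Assumption 1, there is $c=c(n,G)$ with the following property. Let $\beta,\eta\in(0,1)$, $\eta N\ge1$ and $\epsilon\ge c\,r(\eta N)/\beta$. With probability at least $1-\beta$, some $Q\in\mathbb B_\epsilon(P_N)$ satisfies $Q\ge(1-\eta)P$. On this event, the true risk of every nonnegative loss is at most $(1-\eta)^{-1}$ times its robust risk.*

*Proof.* Take the largest $L$ with $m_L\le\eta N$. The transport cost of $\pi$ is at most $s_L+\sum_{j<L}s_jU_{j+1}\le s_L+2s_Lm_LU$. Its mean is at most $25s_L\lesssim r(\eta N)$. Let $Q=P_N-\pi_2+\pi_1$, where $\pi_1,\pi_2$ are the marginals, and apply Markov's inequality. $\square$

For two objectives without noise, a ball of radius $O(1/N)$ therefore contains, with any fixed confidence, a distribution dominating $P/2$. Containing $P$ itself can require radius of order $N^{-1/2}$.

### 3.3 The price of hedging

**Lemma 3 (Value of one center).** *There is $c_1=c_1(n,G)>0$ such that $D_k(Q)-D_{k+1}(Q)\le c_1\mu$ for every distribution $Q$ on $M$ and every integer $k\ge K/2$.*

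*Proof.* Let $j=\max\{J-3,0\}$. Then $m_j\le\max\{1,K/8\}<(k+1)/2$, so $D:=D_{k+1}(Q)\le s_j^2\lesssim r^2$.

Take an optimal set. We may assume it has $k+1$ Voronoi regions of positive mass, since otherwise $D_k(Q)=D$. Let $p_x$ and $D_x$ be the mass and the cost of the region of center $x$. More than $(k+1)/2$ centers satisfy both $p_x\le4/(k+1)$ and $D_x\le4D/(k+1)$. For each of them choose $y_x\in M$ with $p_x|y_x-x|^2\le D_x$.

Two of these points, $y_x$ and $y_{x'}$, share a cell of level $j$. Say $|y_{x'}-x'|\le|y_x-x|$, so that $|x-x'|\le2|y_x-x|+s_j$. Delete $x$ and serve its region from $x'$. That region now costs at most

$$2D_x+2p_x|x-x'|^2\le18D_x+4p_xs_j^2\lesssim\mu.\qquad\square$$

**Lemma 4 (Hedging set).** *Let $p=2$ and $0<\lambda\le1$. Put $\phi_1(\lambda)=1/\lambda$, $\phi_2(\lambda)=\log(e/\lambda)/\lambda$, and $\phi_n(\lambda)=\lambda^{-n/2}$ for $n\ge3$. There is a nonrandom $H\subset\mathcal Y$ with $\#H\lesssim\phi_n(\lambda)+K(r/\lambda)^n$ such that, if $\#H\le K/2$, then for all $\epsilon\ge0$,*

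$$\min_{\#C\le K}V_\epsilon(C)\le D_K(P_N)+c_1\mu\,\#H+2\lambda\epsilon .$$

*Proof.* For each $j$ with $s_j\ge\lambda$, the set $\{y\in\mathcal Y:\operatorname{dist}(y,M)\le s_j\}$ is covered by $m_j$ balls of radius $2s_j$. It therefore has a $\sqrt{\lambda s_j/2}$-net of size $\lesssim m_j(s_j/\lambda)^{n/2}$. Let $H$ be the union of these nets. Since $\sigma^{n-1}\le Kr^n$, we have $m_j\lesssim s_j^{-1}+Kr^ns_j^{-n}$. Summing over $j$ gives the size bound.

For $y\in\mathcal Y$, use the largest $j$ with $s_j\ge\max\{\lambda,\operatorname{dist}(y,M)\}$. This gives

$$l_H(y)\le\lambda\max\{\lambda,\operatorname{dist}(y,M)\}.$$

Let $C$ consist of $H$ and an optimal set of $K-\#H$ centers for $P_N$. Lemma 3 gives $P_Nl_C\le D_K(P_N)+c_1\mu\,\#H$.

Take $y\in\mathcal Y$ and $y'\in M$, and put $t=|y-y'|$. If $t\ge\lambda$, then $l_C(y)\le\lambda t$. If $t<\lambda$, then $g_C(y)\le\lambda$, and $g_C$ is 1-Lipschitz. In both cases $l_C(y)-l_C(y')\le2\lambda t$. Hence $V_\epsilon(C)\le P_Nl_C+2\lambda\epsilon$. $\square$

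The set $H$ depends on the unknown $M$. It is used only to bound the optimal value of WRO-IMOP.

### 3.4 Performance guarantees

Let $I\le J$ be the smallest level with $s_I\le s_J\sqrt{N/K}$. By (1),

$$s_I\lesssim\sqrt{N\mu},\qquad\text{and}\qquad\mu m_I\lesssim\alpha\ \text{ if }I>0. \tag{2}$$

Call a cell $B$ *heavy* if $s_B^2P(B)>c_1\mu$. Ancestors of heavy cells are heavy. Starting from level $I$, repeatedly replace every heavy cell of level less than $J$ by its children. This produces a nonrandom partition $\mathcal A$ of $M$. For $y\in B\in\mathcal A$, define

$$\tau(y)=s_B,\qquad\bar l_C(y)=\min\{g_C(y),6\tau(y)\}^2 .$$

**Lemma 5 (Truncated losses).** $\ \mathbb E\sup_{\#C\le K}|(P-P_N)\bar l_C|\lesssim\alpha$.

The proof is a chaining argument, given in the Appendix. The next theorem controls the part of the loss that truncation removes.

**Theorem 2 (Excess risk bound).** *Suppose Assumptions 1 and 2 hold. Let $\delta\ge0$ be nonrandom and let $\widehat C$ be an estimator.*

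*(a) If $P_Nl_{\widehat C}\le D_K(P_N)+\delta$ almost surely, then $\mathbb EPl_{\widehat C}-D_K(P)\lesssim\alpha+\delta+1/N$.*

*(b) If $V_{1/N}(\widehat C)\le D_K(P_N)+\delta$ almost surely, then $\mathbb EPl_{\widehat C}-D_K(P)\lesssim\alpha+\delta$.*

*Proof.* Drop the subscript $\widehat C$. The hypothesis of (b) implies that of (a). On $M$,

$$l\le\bar l+l\,\mathbf 1\{6\tau<g\le6s_I\}+l\,\mathbf 1\{g>6s_I\}. \tag{3}$$

We have $\bar l\le l$ and $\mathbb ED_K(P_N)\le D_K(P)$. So Lemma 5 gives $\mathbb EP\bar l-D_K(P)\lesssim\alpha+\delta$. It remains to bound the last two terms of (3).

*Step 1: an exchange inequality.* Call a nonempty cell $B$ *remote* if $g\ge2s_B$ on $B$. Adding a point of a remote cell as a center reduces the loss on that cell by a factor of at least four. For disjoint remote cells $B_1,\dots,B_k$, Lemma 3 therefore gives

$$\frac34\sum_{i\le k}P_N(l\mathbf 1_{B_i})\le P_Nl-D_{K+k}(P_N)\le\delta+c_1\mu k. \tag{4}$$

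*Step 2: the middle term.* Let $\mathcal F$ consist of the maximal cells among those of levels $I,\dots,J$ that are both heavy and remote.

Suppose $6\tau(y)<g(y)\le6s_I$. The cell of $\mathcal A$ containing $y$ then has level $j>I$. Its parent is heavy by construction. The parent is also remote, because $g>6s_j-2s_j=2s_{j-1}$ on it. Hence $y$ lies in some $B\in\mathcal F$.

We claim that $g(y)\le6s_B$. This is clear if $B$ has level $I$. Otherwise the parent of $B$ is heavy, so by maximality it is not remote, and $g(y)<4s_B+2s_B$. Thus the middle term integrates to at most $36\sum_{B\in\mathcal F}s_B^2P(B)$.

Let $T$ be the sum of $s_B^2P(B)$ over those $B\in\mathcal F$ with $P_N(B)\ge P(B)/2$. Each such cell satisfies $P_N(l\mathbf 1_B)\ge2s_B^2P(B)$ and $c_1\mu<s_B^2P(B)$. So (4) gives $\frac32T\le\delta+T$, that is, $T\le2\delta$.

For any cell, Chebyshev's inequality gives $P(B)\Pr\{P_N(B)<P(B)/2\}\le4/N$. By (1) and (2), the remaining cells contribute in expectation at most

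$$\frac4N\sum_{j=I}^Js_j^2m_j\lesssim\frac{rKs_I}N\lesssim\alpha .$$

*Step 3: the last term.* It vanishes if $I=0$, since $g\le2$. Assume $I>0$, and take $\pi$ from Lemma 2 with $\eta=1/2$ and $L=J$. We must bound $2\int l(y)\mathbf 1\{g(y)>6s_I\}\,d\pi(y,y')$.

First consider pairs with $g(y')\ge g(y)/2$. Then $l(y)\le4l(y')$, and the level-$I$ cell of $y'$ is remote. By (4) and (2), these pairs contribute $\lesssim\delta+\mu m_I\lesssim\delta+\alpha$.

Every other pair has $|y-y'|>g(y)/2>s_J$, and

$$l(y)\le4|y-y'|^2,\qquad l(y)\le\tfrac43\big(l(y)-l(y')\big). \tag{5}$$

Let $j<J$ be the last level at which $y$ and $y'$ share a cell. Then $|y-y'|\le s_j$, and the pairs with a given $j$ have mass at most $U_{j+1}$.

Suppose $m_{j+1}\ge4m_j$. Lemma 1(b) then gives $s_{j+1}^2m_{j+1}\le s_J^2m_J\lesssim r^2K$. By (5), all such pairs together contribute $\lesssim r^2KU$. The mean of this is $\lesssim r^2K/N\le\alpha$.

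Let $\pi'$ be the restriction of $\pi$ to the pairs that remain. For these, $m_{j+1}=2^{j+1}$, so $s_j=2s_0/m_{j+1}$. Hence

$$W:=\int|y-y'|\,d\pi'\le2s_0U,\qquad\mathbb EW\lesssim1/N .$$

The first inequality in (5) gives $\int l(y)\,d\pi'\le8W$. This proves (a).

For (b), put $t=1/\max\{1,NW\}$ and $Q=P_N+t(\pi'_1-\pi'_2)$. Since $\pi'_2\le P_N$, this is a probability distribution. Its Wasserstein distance from $P_N$ is at most $tW\le1/N$. Therefore

$$t\int\big(l(y)-l(y')\big)\,d\pi'=Ql-P_Nl\le V_{1/N}(\widehat C)-D_K(P_N)\le\delta .$$

The second inequality in (5) now gives $\int l(y)\,d\pi'\le\frac43\delta(1+NW)$, whose mean is $\lesssim\delta$. $\square$

*Proof of the upper bounds in Theorem 1.* For (c), apply Theorem 2(a) with $\delta=0$.

For (b), it suffices by Theorem 2(b) to bound $\min_CV_{1/N}(C)-D_K(P_N)$ by a constant times $\Lambda\Delta$, for every sample. Each $l_C$ is 4-Lipschitz on $\mathcal Y$, so this difference is at most $4/N$. That settles $p\ge3$, where $1/N\le\alpha$.

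Let $p=2$, and put $\lambda=A\Lambda N\Delta$ for a large constant $A>1$. If $\lambda\ge1$, the bound $4/N$ again suffices. Suppose $\lambda<1$. We have $\lambda\ge A\Lambda N\alpha\ge A\Lambda r\sqrt{N/K}$ and $r\ge1/K$. Hence $\log(e/\lambda)\le2\log K$, and

$$K(r/\lambda)^n\le\frac KA\sqrt{\frac KN},\qquad\phi_n(\lambda)\le\frac{2K}A\sqrt{\frac KN}\quad(n=1,2).$$

Also $\lambda\ge Ah$, so $h<1$. Thus $\lambda\ge AK^{-2/n}$ and $\lambda\ge(N\mu)^{2/(n+2)}$. For $n\ge3$ these give $\phi_n(\lambda)\le K/A$ and $\mu\phi_n(\lambda)\le\lambda/N$.

Choose $A$ so that $\#H\le K/2$ in Lemma 4. Since $\mu K\sqrt{K/N}=\alpha$, we obtain $c_1\mu\,\#H+2\lambda/N\lesssim\Lambda\Delta$. $\square$

## 4 Lower bounds

Put $c_0=1/(16n)$ and $b=c_0r$. The grid of spacing $b$ in $[0,c_0]^d\times[0,c_0\sigma]^{n-d}$ has at least $\max\{r^{-d},\sigma^{n-d}r^{-n}\}=K$ points. Choose $K$ of them and call them *sites*. A center *belongs* to a site if their distance is less than $b/2$. Each center belongs to at most one site.

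### 4.1 The cost of estimation

We show that $\mathcal R(\widehat C)\gtrsim\alpha$ for every estimator. Take the objectives $\frac12|x-z|^2$ for $z\in\{0,e_1,\dots,e_d\}$. Their Pareto set is the simplex with these vertices, and all atoms below lie within $\sigma$ of it.

Write $K=3m+k_0$ with $k_0\in\{0,1,2\}$. Put $\omega=1/(2m+k_0)$, $a=b/12$ and $\gamma=1/(5\sqrt{N\omega})\le1/5$. Place an atom of mass $\omega$ at each of $k_0$ sites. Group $2m$ further sites into $m$ blocks of two. In each block, a sign determines which site has mass $\omega(1+\gamma)$ and which has mass $\omega(1-\gamma)$. The mass of such a site $z$ is split equally between $z$ and $z+2ae_1$.

Consider a split site of mass $u$. If no center belongs to it, it costs at least $16a^2u$. If exactly one does, it costs at least $a^2u$. Add a charge of $a^2\omega$ for each center belonging to a site. In units of $a^2\omega$, cost plus charge is at least as follows.

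| Site | At most one center | At least two centers |
|---|---|---|
| split, mass $\omega(1+\gamma)$ | $2+\gamma$ | $2$ |
| split, mass $\omega(1-\gamma)$ | $2-\gamma$ | $2$ |
| single atom | $1$ | $2$ |

The row minima are attained together by a set of exactly $K$ centers. Hence the excess risk of any $C$ is at least $\gamma a^2\omega$ times the number of split sites in their more expensive column.

In each block, guess that the first site has the larger mass exactly when at least two centers belong to it. Each wrong guess costs at least $\gamma a^2\omega$.

Flipping one sign changes the distribution by $\chi^2$-divergence $8\gamma^2\omega/(1-\gamma^2)$. The laws of the two samples thus have Kullback–Leibler divergence below $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniformly random signs, each guess is therefore wrong with probability at least $1/4$. So

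$$\mathcal R(\widehat C)\ge m\gamma a^2\omega/4\gtrsim\alpha .$$

This proves all lower bounds in Theorem 1 for $p\ge3$.

### 4.2 The cost of unseen decision makers

Let $p=2$, and let $\mathcal Z$ be the ball of radius $1/4$ about $e_1/2$. Fix a smooth convex $\psi$ with $\psi'=0$ on $(-\infty,1/8]$ and $\psi'=1$ on $[3/16,\infty)$. For $z\in\mathcal Z$, set

$$f_1(x)=\tfrac12|x|^2+\psi(\langle e_1-z,x\rangle),\qquad f_2(x)=f_1(x)-\langle e_1,x\rangle .$$

Both functions are 1-strongly convex and 3-Lipschitz on $\mathcal Y$. For the weight $(1-t,t)$, stationarity reads

$$x+\psi'(\langle e_1-z,x\rangle)(e_1-z)=te_1 .$$

For $t\le1/8$ this is solved by $x=te_1$. For $t=1$ it is solved by $x=z$, because $\langle e_1-z,z\rangle=\frac14-|z-e_1/2|^2\ge\frac3{16}$. So the Pareto set contains both $z$ and the segment $\Gamma=[0,1/8]e_1$.

For any distribution $Q$ on the sites or on $\Gamma$, it follows that

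$$P_z=\Big(1-\frac1{2N}\Big)Q+\frac1{2N}\delta_z\in\mathcal D(2,\sigma).$$

With probability at least $1/2$ the sample omits $z$, and its conditional law is then $Q^N$. Excess risk is nonnegative, so we may restrict to this event. By Lemma 3,

$$D_K(P_z)\le\Big(1-\frac1{2N}\Big)D_{K-1}(Q)\le\Big(1-\frac1{2N}\Big)D_K(Q)+c_1\mu. \tag{6}$$

*Proof of Theorem 1(a).* Let $Q$ be uniform on the sites, so $D_K(Q)=0$. Let $v=v(C)$ count the *vacant* sites, those to which no center belongs. At most $v$ centers belong to no site. All other centers are at distance at least $1/8$ from $\mathcal Z$. Balls of radius $\frac18(v+1)^{-1/n}$ about $v$ points cover at most half of $\mathcal Z$. Hence, for $z$ uniform on $\mathcal Z$,

$$Ql_C\ge\frac{vb^2}{4K},\qquad\mathbb E_zl_C(z)\gtrsim(v+1)^{-2/n}. \tag{7}$$

Average over $z$ and use (6). For some $c=c(n)>0$, every estimator satisfies

$$\mathcal R(\widehat C)\ge c\,\mathbb E_{Q^N}\Big[v\mu+\frac{(v+1)^{-2/n}}N\Big]-c_1\mu,\qquad v=v(\widehat C). \tag{8}$$

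For $1\le x\le K+1$ we have $x\mu+x^{-2/n}/N\gtrsim h/N$. Thus $\mathcal R(\widehat C)+\mu\gtrsim h/N$.

If $N\mu\le1$, then $\mu\le\sqrt{\mu/N}\le\alpha$. If $N\mu>1$, then $h/N\le1/N\le\alpha$. In both cases Section 4.1 gives $\mathcal R(\widehat C)\gtrsim\Delta$. $\square$

*Proof of the lower bound in Theorem 1(c).* Let $Q$ be uniform on $\Gamma$. A sample from $Q^N$ has $N\ge K$ distinct points almost surely.

Every solution of IMOP then has $K$ centers, each nearest to some observation. Otherwise a spare center could be placed on an observation with positive loss. Every center also lies on $\Gamma$, since projecting it there would strictly lower the empirical risk.

Thus $l_{\widehat C_0}(z)\ge1/64$, while $Ql_{\widehat C_0}\ge D_K(Q)$. By (6), $\mathcal R(\widehat C_0)+\mu\gtrsim1/N$. The same two cases as above finish the proof. $\square$

### 4.3 Other radii and other Wasserstein orders

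**Theorem 3 (Choice of ambiguity set).** *Under Assumptions 1 and 2, let $p=2$, $\sigma=0$ and $n\ge3$. Let $K\to\infty$ with $K^2\le N=o(K^3)$, and let $\epsilon=\epsilon(K,N)$ be deterministic.*

*(a) If $N\epsilon\to0$ or $N\epsilon\to\infty$, then $\mathcal R(\widehat C_\epsilon)/\Delta\to\infty$.*

*(b) Replace the ball by a Wasserstein ball of order $q\in[2,\infty]$ on $\mathcal Y$. For every choice of $\epsilon$ and all large $K$, the resulting estimator has worst-case excess risk $\gtrsim1/N$. This is the rate of IMOP, whereas $\Delta=o(1/N)$.*

*Proof.* Here $\mu=K^{-3}$. Put $m_*=(K^3/N)^{n/(n+2)}$. Then $m_*\to\infty$, $m_*=o(K)$, and

$$\Delta\asymp\mu m_*=m_*^{-2/n}/N .$$

Take the sites $0,be_1,\dots,(K-1)be_1$, and let $Q$ be uniform on them. By Chernoff's bound, with $Q^N$-probability tending to one, every site has empirical mass in $[\frac1{2K},\frac3{2K}]$. We work on this event. Note that $D_K(P_N)=0$.

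(a) We may assume $\epsilon\le2$, since larger radii give the same ball. The ball contains $P_N$ and $(1-\frac\epsilon2)P_N+\frac\epsilon2\mathrm{Unif}(\mathcal Z)$. As in (7),

$$V_\epsilon(C)\gtrsim v\mu+\epsilon(v+1)^{-2/n}.$$

Fix $\zeta>0$, and apply Lemma 4 with $\lambda=(\zeta m_*)^{-2/n}$. For large $K$ we have $\#H\lesssim\zeta m_*=o(K)$. With $t=N\epsilon$, the minimizer therefore satisfies

$$\frac v{m_*}+t\Big(\frac{v+1}{m_*}\Big)^{-2/n}\lesssim\zeta+t\zeta^{-2/n},$$

with a constant independent of $\zeta$. If $t\to0$, taking $\zeta$ arbitrarily small shows that $v/m_*\to0$. If $t\to\infty$, taking $\zeta$ arbitrarily large shows that $v/m_*\to\infty$. Both limits are uniform on our event, so (8) proves (a).

(b) *Small radii.* Suppose $\epsilon\le b/8$. The set of all sites has robust risk at most $\epsilon^2$, because $q\ge2$.

Consider any $C$ with $v\ge1$. At each site with exactly one center, move the mass a distance $\epsilon$ directly away from that center. Its loss becomes at least $\epsilon^2$. At most $v$ sites have several centers, and each vacant site has loss at least $b^2/4$. So the robust risk of $C$ is at least

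$$\epsilon^2\Big(1-\frac{3v}K\Big)+\frac{vb^2}{8K}>\epsilon^2 .$$

Every minimizer thus has $v=0$. Since $\mu=o(1/N)$, the claim follows from (8).

*Large radii.* Suppose $\epsilon>b/8$. Use instead $K$ sites of spacing $b'=b/A$, for a large constant $A\ge16$, with the same event on their empirical masses. They lie on a segment $\Gamma'$ of length $\ell=Kb'=c_0/A$. Put $\rho=\min\{\epsilon,1/2\}\ge Ab'/8$. Until $A$ is fixed, implicit constants do not depend on it.

Let $\xi\in(0,1]$. Taking nets at dyadic distances from $\Gamma'$, as in Lemma 4, gives a set $C'$ with

$$g_{C'}(y)\le\xi\max\{\rho,\operatorname{dist}(y,\Gamma')\},\qquad\#C'\lesssim\xi^{-n}\big(\ell/\rho+\log(1/\rho)\big).$$

Choose $\xi^n\asymp(\ell/\rho+\log(1/\rho))/K$ so that $\#C'\le K$. Then $\xi^n\lesssim1/A+(\log K)/K$, which is small for large $A$ and $K$. Since $q\ge2$, the robust risk of $C'$ is $\lesssim\xi^2\rho^2$.

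Now let $C$ be a minimizer with $v$ vacant sites. Convolve $P_N$ with the uniform distribution on the ball of radius $\rho$. The result lies in the ambiguity set, and its density is $\lesssim\rho^{1-n}/\ell$. A constant fraction of its mass is at distance at least $\rho/2$ from the first axis. This mass is at distance at least $\rho/4$ from all centers that belong to sites. Balls of radius $s$ about the other centers hold mass $\lesssim vs^n\rho^{1-n}/\ell$. So the robust risk of $C$ is

$$\gtrsim\rho^2\min\Big\{1,\frac{\ell}{(v+1)\rho}\Big\}^{2/n}.$$

Comparison with $C'$ shows that the minimum here is $\lesssim\xi^n$. Fix $A$ so large that this forces the minimum below one for large $K$. Then

$$v+1\gtrsim\frac{K\ell}{\ell+\rho\log(1/\rho)}\gtrsim K .$$

The excess risk under the uniform distribution on these sites is at least $v(b')^2/(4K)\gtrsim K^{-2}\ge1/N$. $\square$

## 5 Conclusions

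For nonparametric inverse multiobjective optimization in fixed dimension with $N\ge K$, the estimator of [1] with radius $1/N$ is minimax optimal for the surrogate risk, up to a factor $\log K$ when $n=p=2$. It improves the rate of IMOP only for two objectives and small samples, where the gain can be polynomial. These results concern prediction and do not assert recovery of the objectives. We leave open the planar logarithm, the range $N<K$, and hypothesis classes with bounded conditioning.

## Appendix: Omitted proofs

### A.1 Proof of Proposition 1

Choose $a\in\mathbb R^p$ so that the numbers $t_k=a^Tw_k$ are distinct, and index the weights so that they increase. Choose $e\in\mathbb R^n$ so that $\langle e,\cdot\rangle$ is injective on $C$. List $C$, with repetitions if needed, as $x_1,\dots,x_K$ with $u_k=\langle e,x_k\rangle$ nondecreasing.

Set $\beta_1=0$ and $\beta_{k+1}=\beta_k+\frac12(t_k+t_{k+1})(u_{k+1}-u_k)$. Then $\beta_j>\beta_k+t_k(u_j-u_k)$ when $x_j\ne x_k$, and $\beta_j=\beta_k$ when $x_j=x_k$. So for small $\kappa>0$, the $k$th term of the strongly convex function

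$$F(x)=\max_k\big\{\beta_k+t_k\langle e,x-x_k\rangle+\kappa|x-x_k|^2\big\}$$

is active at $x_k$. Hence $t_ke\in\partial F(x_k)$. Put $f_i=F-a_i\langle e,\cdot\rangle$. Then $w_k^T\mathbf f=F-t_k\langle e,\cdot\rangle$ is minimized at $x_k$. $\square$

### A.2 Proof of Lemma 1

Let $x=S(w)$ and $x'=S(w')$. Adding the two strong convexity inequalities gives

$$|x-x'|^2\le(w-w')^T(\mathbf f(x')-\mathbf f(x))\le G\|w-w'\|_1|x-x'| .$$

Identify a weight with its first $d$ coordinates. To a closed dyadic cube of side $2^{-j}\ge\sigma$ in $[0,1]^d$, assign the points of $M$ within $\sigma$ of $S(w)$ for some weight $w$ in that cube. This set is closed and has diameter at most $(2dG+2)2^{-j}$. Before the last such level, it is the union of the sets of its subcubes. Make these sets disjoint from the top down.

If $\sigma=0$, this defines all levels. Otherwise let $j_0$ be the last level so defined. Enclose each of its cells in a cube of $\mathbb R^n$ with side $(2dG+2)2^{-j_0}$, and continue by dyadic subdivision of these cubes.

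Properties (a) and (b) follow. We have $m_j=2^{jd}$ for $j\le j_0$, and $m_j=2^{jn-j_0(n-d)}$ afterwards. Since $2^{-j_0}\asymp\sigma$, this gives (c). $\square$

### A.3 Proof of Lemma 5

Choose a representative in every nonempty cell. Let $y^{(j)}$ be the representative of the level-$j$ cell containing $y$. On a cell $B\in\mathcal A$ of level $i$, the function $\bar l_C$ is bounded by $36s_i^2$ and is $12s_i$-Lipschitz. On $B$, write

$$\bar l_C(y)=\Big[\bar l_C(y^{(i)})+\sum_{j=i+1}^J\big(\bar l_C(y^{(j)})-\bar l_C(y^{(j-1)})\big)\Big]+\Big[\bar l_C(y)-\bar l_C(y^{(J)})\Big].$$

*First bracket.* Its term of index $j$ is constant on cells of level $j$ and bounded by $36s_is_j$, uniformly in $C$. Every cell $B'$ satisfies $\mathbb E|P(B')-P_N(B')|\le\sqrt{P(B')/N}$. By Cauchy–Schwarz and (1), the contribution of $B$ to the expected supremum is at most

$$36s_i\sqrt{\frac{P(B)}N}\sum_{j=i}^Js_j\sqrt{\frac{m_j}{m_i}}\ \lesssim\ s_i\sqrt{\frac{P(B)}N}\sum_{j=i}^J\frac{rK}{\sqrt{m_im_j}}\ \lesssim\ \frac{rK}{\sqrt N}\cdot\frac{s_i\sqrt{P(B)}}{m_i}.$$

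Cells of $\mathcal A$ with $i<J$ are not heavy, so their last factors sum to at most $\sqrt{c_1\mu}$. For $i=J$, these factors sum to at most $s_J/\sqrt{m_J}\lesssim\sqrt\mu$. The total is $\lesssim\alpha$.

*Second bracket.* We use the bracketing inequality [18, Theorem 2.14.2]. For a class $\mathcal H$ with envelope $F$, norms and brackets taken in $L^2(P)$, and an absolute implicit constant,

$$\mathbb E\sup_{f\in\mathcal H}|(P-P_N)f|\lesssim\frac{\|F\|}{\sqrt N}\int_0^1\sqrt{1+\log N_{[\,]}(u\|F\|,\mathcal H)}\,du .$$

Let $M_i$ be the union of the level-$i$ cells of $\mathcal A$. Let $\mathcal H_i$ consist of the second brackets multiplied by $\mathbf 1_{M_i}$. An envelope is $F_i=12s_is_J\mathbf 1_{M_i}$. For $i<J$ we have $s_i^2P(M_i)\le c_1\mu m_i$. With (1), this gives

$$\|F_i\|\lesssim r^2\,2^{-(J-i)/2},$$

which also holds for $i=J$.

On $M_i$, only centers within $6s_i$ of $M_i$ affect $\bar l_C$. That neighborhood is covered by at most $K$ balls of radius $7s_i$. For $u\in(0,1]$, it thus has a $us_J$-net of size at most $K(15\cdot2^{J-i}/u)^n$.

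Discard the other centers and round these to the net. The member of $\mathcal H_i$ changes pointwise by at most $2uF_i$. Counting subsets of the net with at most $K$ points gives

$$\log N_{[\,]}(4u\|F_i\|,\mathcal H_i)\le K\big(1+n\log(15\cdot2^{J-i}/u)\big).$$

So $\mathcal H_i$ contributes $\lesssim\alpha\,2^{-(J-i)/2}\sqrt{1+J-i}$. Summing over $i\le J$ completes the proof. $\square$
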